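\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{discussion}{Discussion}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\II}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\GG}{\mathcal G}

\title{Balanced Sampling of Matrix Products and\\ Sublinear-Time Katz Centrality Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Katz centrality of a node counts the walks that end at it, with a walk of length $k$ discounted by $\beta^k$. We study the problem of listing, with high probability, every node of Katz centrality at least $\Delta$ and none below $\Delta/c$, for a constant $c>1$. The input is an undirected graph with $n$ nodes, degrees at most $d$, and adjacency matrix $A$ satisfying $\beta\|A\|\le 1-1/\mathrm{polylog}(n)$.

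For $1\le\Delta\le\sqrt n$ we give a local algorithm with running time $n^{1+o(1)}\min\{d,\Delta\}/\Delta^2$. This is optimal up to a factor $n^{o(1)}$ whenever $d$ tends to infinity and $\Delta$ lies between a large constant and $n^{1/2-\Omega(1)}$. For PageRank the corresponding complexity is $\tilde\Theta(n/\Delta)$.

The main technical contribution is a sampling scheme for matrices that need not be stochastic. Let $M$ be a product of polylogarithmically many nonnegative $n\times n$ matrices, each of spectral norm at most one and with at most $d$ nonzeros per row and column. Given sampling access to the rows and columns of the factors, and length-squared sampling access to a unit vector $b$, we estimate all entries of $b^TM$ to within $\tau\le1$ in time $d\,\tau^{-2}\,2^{\tilde O(\sqrt{\log n})}$.

As a consequence, adiabatic quantum computation on $m$ qubits with sparse Hamiltonians, no sign problem and an inverse-polynomial gap can be simulated classically in time $2^{\tilde O(\sqrt m)}$. The known subexponential quantum advantage in this model therefore cannot be made exponential.
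\end{abstract}

\section{Introduction}

The analyst of a large network often wants only its few most central nodes, and would like to find them without reading the whole network. Borgs, Brautbar, Chayes and Teng \cite{BBCT} showed that this is possible for PageRank. With scores normalized to sum to $n$, the nodes above a threshold $\Delta$ can be identified in time $\tilde O(n/\Delta)$, and $\Omega(n/\Delta)$ is necessary. They presented their method as a search for heavy columns in a stochastic matrix, in the hope that it would serve other measures of significance.

Several classical measures are not built from stochastic matrices. They \emph{count} walks, so that mass can multiply at one node and disappear at another. We develop a sampling method for this setting.

\paragraph{Identifying Nodes with Significant Katz Centrality}
Let $G$ be an undirected graph on $n$ nodes with adjacency matrix $A$ and degrees at most $d$. The Katz centrality \cite{Katz} with attenuation $\beta>0$ is the vector
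\[
x=\sum_{k\ge0}\beta^kA^k\one=(I-\beta A)^{-1}\one .
\]
The series converges exactly when $\beta\|A\|<1$. We assume that $\beta\|A\|\le1-\alpha$ for a given $\alpha$, which plays the part of the teleportation constant of PageRank.

\begin{quote}
{\sc SignificantKatz}: \emph{Given adjacency-list access to $G$, the parameters $\alpha,\beta,d$, a threshold $\Delta\ge1$ and a constant $c>1$, output a set that includes every $v$ with $x_v\ge\Delta$ and excludes every $v$ with $x_v<\Delta/c$.}
\end{quote}

Since $\|x\|_2\le\sqrt n/\alpha$, at most $n/(\alpha\Delta)^2$ nodes reach the threshold. On low-degree graphs we find them in little more time than it takes to write down this many nodes. For $1/\alpha\le\mathrm{polylog}(n)$ and $\Delta\le\sqrt n/\alpha$, our running time is
\[
\frac{n^{1+o(1)}\min\{d,\Delta\}}{\Delta^2}
\]
(Theorem~\ref{thm:katz}). The algorithm only samples uniform nodes, reads degrees and samples uniform neighbors. The bound is optimal up to the factor $n^{o(1)}$ whenever $d\to\infty$ and $\Delta$ is between a large constant and $n^{1/2-\Omega(1)}$ (Theorem~\ref{thm:lower}).

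\paragraph{Balanced Matrix Sampling}
The entries of $\beta^kA^k\one$ are the column sums of a matrix product. This suggests an abstract problem.

\begin{quote}
{\sc ProductColumnSums}: \emph{Given sampling access to the rows and columns of nonnegative $n\times n$ matrices $M_1,\dots,M_k$ of spectral norm at most one, length-squared sampling access to a vector $b$, and $\tau>0$, output a sparse vector that is within $\tau$ of $b^TM_1\cdots M_k$ in every coordinate.}
\end{quote}

The textbook estimator follows a random path through the factors and multiplies the row sums it meets. Its variance can be exponential in $k$. For example, a complete $d$-ary tree with edge weights $1/(2\sqrt d)$ has norm at most one. Its root has a large score because of the walks that climb from the leaves, yet a random walk almost never climbs.

We replace the random walk by a pair of path samplers, one running forward and one backward. They are \emph{balanced}: for every path, the product of its two sampling probabilities is at least its squared weight, up to a subpolynomial factor. This property bounds the variance in every coordinate. We show that balanced samplers can be built locally, with no preprocessing. If $k\le\mathrm{polylog}(n)$ and the factors have at most $d$ nonzeros per row and column, we solve {\sc ProductColumnSums} with high probability in time
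\[
d\,\bigl(1+\|b\|_2^2/\tau^2\bigr)\,2^{\tilde O(\sqrt{\log n})}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:sums}).

\paragraph{Hamiltonians with No Sign Problem}
A real symmetric matrix with nonpositive off-diagonal entries is called a \emph{stoquastic} Hamiltonian. Gily\'en, Hastings and Vazirani \cite{GHV} exhibited an adiabatic computation on $m$ qubits, with sparse stoquastic Hamiltonians given by an oracle and an inverse-polynomial gap, whose classical simulation needs $2^{m^{\Omega(1)}}$ queries. We show that every such computation can be simulated in time $2^{O(\sqrt m\log^{3/2}m)}$, provided it starts from a basis state or the uniform superposition. The same time suffices to find the ground energy of a sparse stoquastic Hamiltonian to inverse-polynomial precision, given sampling access to a vector with inverse-polynomial overlap with the ground space (Theorem~\ref{thm:stoq}). We know of no earlier general bound of the form $2^{o(m)}$ for either task.

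\begin{discussion}
The results are asymptotic, and the subpolynomial factor is too large to recommend the algorithm in practice. By \cite{GHV} and the reduction in Section~\ref{sec:stoq}, this factor cannot be made polylogarithmic in our general sampling theorem. We do not know whether it is needed for {\sc SignificantKatz} with constant $\alpha$. For constant $d$, our upper and lower bounds differ by $O(1/\log d)$ in the exponent of $\Delta$.
\end{discussion}

\paragraph{Related Work}
The whole Katz vector can be approximated in nearly linear time \cite{AJSS}, and there are fast iterative methods for ranking its top entries \cite{Grinten}. These read the entire graph. Sublinear algorithms are known for centralities defined by random walks \cite{BBCT,BPP}, and for single coordinates of well-conditioned symmetric diagonally dominant systems \cite{AKP}. The matrix $I-\beta A$ need not be diagonally dominant.

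Estimating matrix series by weighted random paths goes back to Ulam and von Neumann \cite{FL}, and has been applied to Katz centrality \cite{GAM}. Cloning paths to control their weights is also standard; see \cite{AV}. Section~\ref{sec:branch} analyzes such an estimator. Cloning spreads its effort according to the $\ell_1$ norm. The gap between the $\ell_1$ and $\ell_2$ norms is a known obstruction to Monte Carlo simulation of stoquastic systems \cite{JJL,GHV}. Efficient simulations exist for frustration-free Hamiltonians \cite{BT}, and a guiding state that correlates with the ground state entry by entry is known to control the variance \cite{Bravyi}.

Length-squared sampling comes from \cite{FKV} and is the usual input model for dequantized algorithms \cite{Tang}. In that model, Gharibian and Le Gall \cite{GL} evaluate degree-$k$ polynomials of $d$-sparse matrices in time $d^{O(k)}$. If negative entries are allowed, estimating entries of sparse matrix powers is BQP-complete \cite{JW}.

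Our construction draws on several older ideas. The balance condition is a form of the Schur test. Multiplying the weights of violators only when their total weight is small is Clarkson's reweighting rule \cite{Clarkson}. Our potentials resemble the layers used to orient sparse graphs \cite{BE}, a task also studied in parallel \cite{GLM} and local \cite{MRS} models. Evaluating a round-based process on demand follows \cite{PR}. What we add is a way to interleave reweighting with layering so that their numbers of rounds add, together with its recursive use on matrix products.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:branch} gives a simple algorithm that takes time $\tilde O(n/\Delta)$ for constant $\alpha$, regardless of degrees. Section~\ref{sec:balance} develops balanced sampling. Section~\ref{sec:katz} applies it to {\sc SignificantKatz} and proves the lower bound. Section~\ref{sec:stoq} treats stoquastic Hamiltonians.

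\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\II[\cdot]$ for an indicator, and $\log$ for $\log_2$. Graphs are simple and have node set $\{1,\dots,n\}$ with $n\ge16$. A query returns the degree of a node or one entry of its adjacency list.

Arithmetic on reals, including $\exp$ and $\ln$, and uniform random draws have unit cost. Sparse vectors are kept in balanced search trees. \emph{Sampling access} to a vector $b\neq0$ means that we know $\|b\|$, can read any $b_u$, and can draw $u$ with probability $b_u^2/\|b\|^2$, all at unit cost.

For Katz centrality we assume $1/n\le\alpha\le1/2$ and $1\le d\le n$. Put $B=\beta A$ and $\GG=\sum_{k\ge0}B^k$, so that $x=\GG\one$. Since $\|\GG\|\le1/\alpha$,
\begin{equation}\label{eq:basic}
0\le\GG(u,v)\le\frac1\alpha,\qquad 1\le x_v\le\frac{\sqrt n}\alpha,\qquad \sum_vx_v\le\frac n\alpha,\qquad (B^k\one)_v\le(1-\alpha)^k\sqrt n .
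\end{equation}
We may therefore assume $\Delta\le\sqrt n/\alpha$.

Let $\epsilon=(c-1)/(2c)$, so that $\Delta/c=(1-2\epsilon)\Delta$. To solve {\sc SignificantKatz} it suffices to compute a sparse vector $\hat x$ with
\begin{equation}\label{eq:goal}
|\hat x_v-x_v|\le\epsilon\max\{x_v,\Delta\}\qquad\text{for all }v,
\end{equation}
and to output $\{v:\hat x_v\ge(1-\epsilon)\Delta\}$. Hidden constants may depend on $c$.

\section{Approximation by Branching Walks}\label{sec:branch}

We begin with an estimator that needs no balancing. It is the better of our two algorithms when $d\ge\Delta$.

\begin{algorithm}[ht]
\caption{BranchingWalk}\label{alg:branch}
\begin{algorithmic}[1]
\STATE Set $Z=0$ and place one particle at a uniform node.
\WHILE{some particle is unprocessed}
\STATE Let $u$ be its node. Mark it processed and add $1$ to $Z_u$.
\STATE Round $\beta\deg(u)$ up or down at random to an integer $\xi$ with $\E\xi=\beta\deg(u)$.
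\STATE Place $\xi$ new particles at independent uniform neighbors of $u$.
\ENDWHILE
\STATE Return the sparse vector $nZ$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Branching Walks]\label{thm:branch}
{\sc SignificantKatz} can be solved with probability at least $1-1/n$ in time $O\bigl(n\log^3n/(\alpha^3\Delta)\bigr)$.
\end{theorem}

\begin{proof}
A process started at $u$ places $\GG(u,v)$ particles at $v$ in expectation. Hence $\E[nZ]=x$, and by \eqref{eq:basic} one run has at most $1/\alpha$ particles in expectation.

Fix $v$. For a process started at $u$, let $f_t(u)$ and $g_t(u)$ be the first and second moments of the number of particles at $v$ in generations $0,\dots,t$. Set $f_{-1}=g_{-1}=0$. The rounding satisfies $\E[\xi(\xi-1)]\le(\E\xi)^2$, so conditioning on the first generation gives
\[
g_t(u)\le\bigl(\II[u=v]+(Bf_{t-1})(u)\bigr)^2+(Bg_{t-1})(u)=f_t(u)^2+(Bg_{t-1})(u).
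\]
We iterate this, use $f_t(u)\le\GG(u,v)$, sum over the starting node and let $t\to\infty$. The result is
\[
\E[(nZ_v)^2]\le n\sum_ux_u\,\GG(u,v)^2\le\frac n\alpha(\GG x)_v=\frac n\alpha\sum_{k\ge0}(k+1)(B^k\one)_v .
\]
By \eqref{eq:basic}, for some $K=O(\alpha^{-1}\log n)$ the terms with $k\ge K$ add up to at most $1\le x_v$. Thus $\E[(nZ_v)^2]\le n(K+1)x_v/\alpha$.

Apply Lemma~\ref{lem:median} with batch size $\lceil16n(K+1)/(\alpha\epsilon^2\Delta)\rceil$ and failure probability $n^{-2}$ per coordinate. The error at $v$ is at most $\epsilon\sqrt{\Delta x_v}$, which gives \eqref{eq:goal}. There are $O(\log n)$ batches and each particle costs $O(\log n)$.
\end{proof}

This estimator visits $v$ at rate $x_v/n$. To go faster we have to reach $v$ with probability close to $x_v^2/n$.

\section{Balanced Matrix Sampling}\label{sec:balance}

\subsection{Notation: Links and Samplers}

Let $M$ be a nonnegative $n\times n$ matrix. We regard its rows and columns as $2n$ distinct \emph{terminals}. A \emph{link system} for $M$ is a finite set of links. Each link $\gamma$ joins a row to a column and has a weight $w(\gamma)>0$, and the links joining row $u$ to column $v$ have total weight $M(u,v)$. When $M$ is a product, the links will be the paths through its factors.

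A \emph{sampler} for $M$ consists of a link system and a randomized procedure. Called at a terminal $y$, the procedure selects at most one link at $y$. It selects $\gamma$ with probability $q_y(\gamma)>0$, and with the remaining probability it returns $\bot$. On selecting $\gamma$ it reports only the other end of $\gamma$ and the \emph{ratio}
\[
W_y(\gamma)=w(\gamma)/q_y(\gamma).
\]
The \emph{cost} of the sampler is the largest expected time of a call. The sampler has \emph{distortion} at most $\Lambda$ if
\begin{equation}\label{eq:dist}
W_y(\gamma)\,W_z(\gamma)\le\Lambda\qquad\text{for every link $\gamma$, where $y$ and $z$ are its ends.}
\end{equation}

\begin{proposition}\label{prop:est}
Suppose we have sampling access to $b$ and a sampler for $M$ of distortion at most $\Lambda$. Draw $u$ with probability $b_u^2/\|b\|^2$ and call the sampler at row $u$. If it reports column $V$ and ratio $W$, let $X=\|b\|^2W/b_u$. Otherwise let $V=\bot$ and $X=0$. Then for every column $v$,
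\[
\E\bigl[X\,\II[V=v]\bigr]=(b^TM)_v,\qquad \E\bigl[X^2\,\II[V=v]\bigr]\le\Lambda\|b\|^2 .
\]
\end{proposition}

\begin{proof}
Consider a link $\gamma$ from a row $u$ with $b_u\ne0$ to column $v$. It contributes $b_uw(\gamma)$ to the first expectation. By \eqref{eq:dist}, its contribution to the second is
\[
\|b\|^2w(\gamma)W_u(\gamma)\le\Lambda\|b\|^2\frac{w(\gamma)}{W_v(\gamma)}=\Lambda\|b\|^2q_v(\gamma).
\]
The numbers $q_v(\gamma)$ sum to at most one.
\end{proof}

\begin{proposition}\label{prop:prod}
Samplers for $M$ and $M'$, with costs $C,C'$ and distortions at most $\Lambda,\Lambda'$, yield a sampler for $MM'$ with cost at most $C+C'+O(1)$ and distortion at most $\Lambda\Lambda'$.
\end{proposition}

\begin{proof}
The links are the pairs $(\gamma,\gamma')$ in which the column index of $\gamma$ equals the row index of $\gamma'$. Such a pair has weight $w(\gamma)w(\gamma')$. From a row, call the first sampler and then call the second at the reported index. From a column, use the opposite order. Return $\bot$ if either call does. In both directions the ratios multiply.
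\end{proof}

\subsection{The Matrix Access Model}\label{sec:model}

We are given nonnegative $n\times n$ matrices $M_1,\dots,M_k$ with $\|M_j\|\le1$. At unit cost we can obtain the sum of any row or column of a factor and, if the sum is nonzero, an index drawn in proportion to the entries of that row or column. We also know a number $R\in[1,n]$ such that, in each factor, the largest row sum times the largest column sum is at most $R$.

The access itself is then a sampler of cost $O(1)$ and distortion at most $R$, whose links are the nonzero entries. Rows and columns have norm at most one. So if each has at most $d$ nonzeros, its sum is at most $\sqrt d$ and we may take $R=d$.

Our samplers will consult random \emph{tables}, which have one entry per terminal. An entry is the output of a computation that has its own random tape and reads only earlier tables. We compute an entry the first time it is read, and store it.

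To account for this work, each table has a \emph{price}, fixed in advance. The time charged to a computation is its own number of steps, plus the price of the table for every read of an entry, whether or not the entry is already stored. The computation and storage of an entry will always be charged at most its price. All costs and time limits refer to charged time, which bounds the actual time.

The entries do not depend on the order in which they are read. In the analysis we may therefore fill in all tables beforehand, one after another. The probabilities, cost and distortion of a sampler always refer to fixed contents of its tables. Given these contents, different calls are independent.

For a failure probability $\delta\in(0,1)$ we put
\[
L=\max\{1000,\lceil\ln(8nk/\delta)\rceil\},\qquad s=\sqrt{L\ln L}.
\]
Because $L\ge1000$, we have $s\ge80$, $L/s\ge12$ and $320L/s\le e^{s/6}$.

\subsection{Understanding the Cost of Balancing}

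Multiplying two matrices squares the distortion, so we need a way to take its square root again. Suppose that we had a positive potential $\phi$ on the terminals with $W_y(\gamma)\le e^{\sigma/2}\phi(y)/\phi(z)$ for both orientations $(y,z)$ of every link $\gamma$. Then the distortion would be at most $e^\sigma$. We call a link that violates this inequality \emph{starved} at $y$.

A terminal can respond to starved links in two ways. If it rarely selects them, it can afford to \emph{boost} their probabilities. If it selects them often, it can \emph{raise} its own potential by a factor $e^{\Omega(\sigma)}$, and the bound $\|M\|\le1$ allows only $O(L/\sigma)$ such raises. Either response needs only a modest number of samples from the previous round.

We never wait for the potential to satisfy all the inequalities, and starved links may remain at the end. What matters is that a link with too large a product $W_yW_z$ is starved at one of its ends \emph{whatever} the potential is, and that this product never increases. The logarithm of the cost will be about $\sigma$ for the boosts plus $(L/\sigma)\ln L$ for the raises. The two terms meet at $\sigma=s$.

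\subsection{A Balancing Algorithm}

Algorithm~\ref{alg:balance} defines samplers $\mathcal S_0,\dots,\mathcal S_r$ on a single link system, with probabilities $q^i$ and ratios $W^i$. The potentials $\phi_1,\dots,\phi_r$ are its new tables, so the loop body is executed only on demand.

\begin{algorithm}[ht]
\caption{Balance}\label{alg:balance}
\begin{algorithmic}[1]
\REQUIRE a sampler $\mathcal S$ and a parameter $\sigma\in[s,L]$.
\STATE $T=e^{\sigma s/L}$;\quad $r=\lceil(\sigma+3)/\ln T\rceil+\lceil8L/\sigma\rceil$;\quad $\rho=1/(4rT)$.
\STATE Let $\phi_0\equiv1$. Let $\mathcal S_0$ run $\mathcal S$ with probability $1/4$ and otherwise return $\bot$, so $W^0=4W$.
\FOR{$i=0,\dots,r-1$ and each terminal $y$}
\STATE Call a link $\gamma$ with ends $y,z$ \emph{starved at $y$} if $W^i_y(\gamma)\,\phi_i(z)>e^{\sigma/2}\phi_i(y)$.
\STATE Let $p_i(y)$ be the probability that $\mathcal S_i$, called at $y$, selects a link starved at $y$.
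\STATE Estimate $p_i(y)$ by Lemma~\ref{lem:median}, with batch size $\lceil256/\rho\rceil$ and failure probability $e^{-3L}$.
\IF{the estimate is at least $\rho/2$}
\STATE \emph{Raise:} $\phi_{i+1}(y)=e^{\sigma/4}\phi_i(y)$ and $q^{i+1}_y=q^i_y$.
\ELSE
\STATE \emph{Boost:} $\phi_{i+1}(y)=\phi_i(y)$; $q_y^{i+1}=Tq^i_y$ on links starved at $y$, and $q_y^{i+1}=q^i_y$ on the others.
\ENDIF
\ENDFOR
\STATE Return $\mathcal S_r$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Balancing]\label{lem:balance}
Let $M$ be nonnegative with $\|M\|\le1$, and let $s\le\sigma\le L$. Suppose $\mathcal S$ is a sampler for $M$ of distortion at most $e^{2\sigma}$ and cost at most a known $C\ge1$. With probability at least $1-2nLe^{-3L}$ over the new tables, $\mathrm{Balance}(\mathcal S,\sigma)$ is a sampler for $M$ of distortion at most $e^\sigma$ and cost at most $Ce^{\sigma+O(s)}$.
\end{lemma}

\begin{proof}
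We have $\ln T=\sigma s/L\le\min\{s,\sigma/12\}$. It follows that
\begin{equation}\label{eq:params}
r\le10L/s\le L,\qquad r\ln T\le\sigma+3+10s,\qquad 32rT\le e^{s/6}e^{\sigma/12}\le e^{\sigma/4}.
\end{equation}
Call a raise \emph{correct} if $p_i(y)\ge\rho/4$, and a boost \emph{correct} if $p_i(y)\le\rho$.

\smallskip\noindent\emph{Implementation.}
Suppose that all decisions through round $i$ are correct. The total probability of the links at a terminal starts at no more than $1/4$, and each boost adds at most $T\rho=1/(4r)$. Hence
\[
a:=\sum_\gamma q^{i+1}_y(\gamma)\le\tfrac12 .
\]
A call of $\mathcal S_{i+1}$ at $y$ first reads $\phi_i(y)$ and $\phi_{i+1}(y)$. If $y$ raised, it calls $\mathcal S_i$.

If $y$ boosted, the call uses independent \emph{trials}. A trial calls $\mathcal S_i$ at $y$ and reads $\phi_i$ at the reported end. It accepts a starved link always, any other link with probability $1/T$, and $\bot$ never. Thus it accepts $\gamma$ with probability $q^{i+1}_y(\gamma)/T$, and it accepts some link with probability $a/T$.

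By Lemma~\ref{lem:huber}, an expected $O(T)$ trials produce a coin of bias exactly $a$. On tails we return $\bot$. On heads we run fresh trials until one accepts, and select its link. This second stage uses at most $T$ trials in expectation over the whole call. The call selects $\gamma$ with probability exactly $q_y^{i+1}(\gamma)$. Its ratio is the reported one, divided by $T$ if $\gamma$ is starved.

\smallskip\noindent\emph{Cost.}
Let $C_i\ge1$ bound both the cost of $\mathcal S_i$ and the price of $\phi_i$, with $C_0=O(C)$. A trial has expected cost $O(C_i)$, and so does one sample in line 6. The time limit in Lemma~\ref{lem:median} lets us set the price of $\phi_{i+1}$ to $O(C_iL/\rho)=O(LrTC_i)$. A call of $\mathcal S_{i+1}$ pays this price once and, by Wald's identity, a further $O(TC_i)$ in expectation. So we can take $C_{i+1}=O(LrT)\,C_i$. By \eqref{eq:params} and the identity $(L/s)\ln L=s$,
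\[
C_r\le C\,T^re^{O(r\ln L)}\le Ce^{\sigma+O(s)} .
\]

\smallskip\noindent\emph{The decisions are correct.}
Suppose that all decisions before round $i$ are correct, and write $p=p_i(y)$. The indicator sampled in line 6 has variance at most $p$. Except with probability $e^{-3L}$, the estimate is therefore within $\sqrt{p\rho}/4$ of $p$. If $p>\rho$ it then exceeds $3\rho/4$, and if $p<\rho/4$ it is below $3\rho/8$. So the decision is correct. A union bound over the $2nr\le2nL$ decisions gives the stated probability. From now on assume that all of them are correct.

\smallskip\noindent\emph{Each terminal raises few times.}
Index the following matrix and vector by the terminals:
\[
\hat M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad \Phi=\sum_{j\ge0}(\hat M/2)^j\one .
\]
Then $\Phi\ge\one$ and $\hat M\Phi\le2\Phi$ entrywise. Since $\|\hat M\|\le1$, every entry of $\Phi$ is at most $2\sqrt{2n}\le e^L$.

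We claim that $\phi_i\le\Phi$ for all $i$. This holds for $i=0$, and a boost preserves it. Suppose that $y$ raises in round $i$. Each link $\gamma$ starved at $y$, with other end $z$, satisfies $w(\gamma)\phi_i(z)>e^{\sigma/2}q^i_y(\gamma)\phi_i(y)$. Summing over these links and using \eqref{eq:params},
\[
2\Phi(y)\ge(\hat M\phi_i)(y)\ge e^{\sigma/2}\,\frac\rho4\,\phi_i(y)=\frac{e^{\sigma/2}}{16rT}\,\phi_i(y)\ge2e^{\sigma/4}\phi_i(y)=2\phi_{i+1}(y).
\]
This proves the claim. Consequently each terminal raises at most $4L/\sigma$ times.

\smallskip\noindent\emph{Distortion.}
Fix a link $\gamma$ with ends $y,z$, and let $D_i=W^i_y(\gamma)W^i_z(\gamma)$. The sequence $D_i$ is nonincreasing, and $D_0\le16e^{2\sigma}\le e^{2\sigma+3}$. Suppose that $D_r>e^\sigma$. Then in every round $\gamma$ is starved at one of its ends, since otherwise
\[
D_i\le e^{\sigma/2}\frac{\phi_i(y)}{\phi_i(z)}\cdot e^{\sigma/2}\frac{\phi_i(z)}{\phi_i(y)}=e^\sigma .
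\]
There are at most $8L/\sigma$ rounds in which $y$ or $z$ raises. In each of the other rounds both ends boost, so $D_{i+1}\le D_i/T$. There are at least $(\sigma+3)/\ln T$ such rounds. Hence $D_r\le e^\sigma$, a contradiction.
\end{proof}

Applying the lemma at every scale of path length gives our main theorem.

\begin{theorem}[Balanced Sampling of Products]\label{thm:main}
Let $M_1,\dots,M_k$ be nonnegative matrices of norm at most one, with access and parameters $R,\delta,L,s$ as in Section~\ref{sec:model}. There is a procedure, requiring no preprocessing, which with probability at least $1-\delta$ over its tables is a sampler for $M_1\cdots M_k$ of distortion at most $e^{2s}$ and cost at most
\[
R\cdot\exp\bigl(O(s\log(kL))\bigr).
\]
\end{theorem}

\begin{proof}
First consider one factor, with its given sampler of distortion at most $R$. Apply Balance with $\sigma_j=2^{-j}\ln R$ for $j=1,2,\dots$, as long as $\sigma_j\ge s$. Since $\ln R\le L$, there are at most $\log L$ applications. The final distortion is at most $e^{2s}$. Because $\sum_j\sigma_j\le\ln R$, the final cost is at most $Re^{O(s\log L)}$.

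Now place the factors, in order, at the leaves of a binary tree of depth $\lceil\log k\rceil$. At an internal vertex, combine the samplers of the two children by Proposition~\ref{prop:prod}. The resulting matrix has norm at most one, and the distortion is at most $e^{4s}$. Balance with $\sigma=2s$ restores distortion $e^{2s}$. Each level of the tree thus multiplies the cost by $e^{O(s)}$, which gives the stated bound.

Balance is applied at most $kL$ times in all. The probability that some application fails is at most $2nkL^2e^{-3L}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:sums}
In the same setting, {\sc ProductColumnSums} can be solved with probability at least $1-2\delta$ in time $R\,(1+\|b\|^2/\tau^2)\exp(O(s\log(kL)))$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:est} with this sampler, and view $(V,X)$ as a vector with the single entry $X$ in position $V$. Apply Lemma~\ref{lem:median} with batch size $\lceil16e^{2s}\|b\|^2/\tau^2\rceil$ and failure probability $\delta/(2n)$ per coordinate.
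\end{proof}

\section{Identifying Nodes with Significant Katz Centrality}\label{sec:katz}

\subsection{The Upper Bound}

\begin{theorem}[Significant Katz Centrality]\label{thm:katz}
Let $G$ be undirected with degrees at most $d$. Let $\beta\|A\|\le1-\alpha$ with $1/n\le\alpha\le1/2$, and let $1\le\Delta\le\sqrt n/\alpha$. Then {\sc SignificantKatz} can be solved with probability at least $1-1/n$ in time
\[
O\left(\min\left\{\frac{n\log^3n}{\alpha^3\Delta},\ \ \frac{dn}{\Delta^2}\exp\Bigl(O\Bigl(\sqrt{\log n\log\log n}\,\log\frac{\log n}\alpha\Bigr)\Bigr)\right\}\right).
\]
For $1/\alpha\le\mathrm{polylog}(n)$ this is $n^{1+o(1)}\min\{d,\Delta\}/\Delta^2$.
\end{theorem}

\begin{proof}
The first bound is Theorem~\ref{thm:branch}. For the second, use \eqref{eq:basic} to choose $K=O(\alpha^{-1}\log n)$ such that every entry of $\sum_{k\ge K}B^k\one$ is at most $\epsilon/2$.

A degree query and a random neighbor provide the access of Section~\ref{sec:model} to $B$, with $R=d$. For each $k<K$, apply Corollary~\ref{cor:sums} to $B^k$ with $b=\one$, $\tau=\epsilon\Delta/(2K)$ and $\delta=1/(2nK)$. For $k=0$ use the single factor $I$. With probability at least $1-1/n$, the sum of the outputs satisfies \eqref{eq:goal}.

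Here $L=O(\log n)$ and $\log(KL)=O(\log(\alpha^{-1}\log n))$. The remaining factors are polynomial in $K$ and are absorbed by the exponential.
\end{proof}

The proof of the second bound does not use symmetry. It also applies to directed graphs with $\beta\|A\|\le1-\alpha$, when in- and out-lists are both available and have length at most $d$.

\subsection{An Almost Matching Lower Bound}

We hide one significant node behind a few of many identical gadgets. A gadget has to be searched before it reveals whether it is attached to that node.

\begin{theorem}[Hardness of Finding One Significant Node]\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Let $\mu=\min\{d,\Delta\}\ge257$, $\Delta>c$, $\eta=21/\log\mu$ and $n\ge C\Delta^{2+\eta}$. For a suitable $\beta$, any algorithm that solves {\sc SignificantKatz} with probability at least $2/3$ on all $n$-node graphs with degrees at most $d$ and $\beta\|A\|\le1/2$ makes
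\[
\Omega\bigl(n\min\{d,\Delta\}/\Delta^{2+\eta}\bigr)
\]
queries in the worst case.
\end{theorem}

Note that $\Delta^\eta=\max\{2^{21},\Delta^{21/\log d}\}$. This is $n^{o(1)}$ when $d\to\infty$, and it is a constant when $d\ge\Delta^{\Omega(1)}$.

\begin{proof}
Let $b$ be the largest power of $4$ that is at most $\min\{d-1,\Delta\}$. Then $b\ge256$ and $b\ge\mu/5$, which give $16/\log b\le\eta$. Put $\beta=1/(4\sqrt b)$.

Let $Y$ be the least power of $2$ with $Y^{1-4/\log b}\ge4\Delta$. Then $b<Y\le2(4\Delta)^{1+8/\log b}$, so $Y^2\le1024\Delta^{2+\eta}$. Write $Y=b^{(D-1)/2}a$, where $D\ge2$ is an integer and $a\in(\sqrt b,b]$ is a power of $2$. Since $Y>b^{D/2}$, we have $4^D\le Y^{4/\log b}$.

\smallskip\noindent\emph{The graphs.}
A gadget begins with a complete $b$-ary tree of depth $D-1$, whose root we call its \emph{top}. Split the leaves into groups of size $b/a$, and join each group completely to $a$ new nodes. The size $F$ of a gadget satisfies $b\le F\le2b^{D-1}+b^{D-2}a^2\le3Y^2/b$.

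Take $g=\lfloor n/(2F)\rfloor$ gadgets with fixed labels. For $C=6144$ we have $b\le g\le n/(2b)$. The unused labels, at least $n/2$ of them, form the \emph{pool}.

To form $G_0$, choose distinct uniform pool labels $z_1,\dots,z_g$ and join $z_i$ to the top of gadget $i$. Order the list of each top at random. The other pool nodes are isolated.

To form $G_1$ from $G_0$, choose a uniform isolated node $z_0$ and, independently, a uniform set $I$ of $b$ gadgets. For each $i\in I$, move the edge at $z_i$ to $z_0$, keeping its position in the list of the top.

Both graphs have degrees at most $b+1\le d$. They are layered, and the edges between consecutive layers form disjoint complete bipartite graphs with at most $b$ edges each. Each such block has norm at most $\sqrt b$, so $\|A\|\le2\sqrt b$ and $\beta\|A\|\le1/2$.

In $G_0$ the node $z_0$ has centrality $1<\Delta/c$. In $G_1$ there are $b^Da$ descending walks of length $D+1$ from $z_0$, so its centrality is at least
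\[
\beta^{D+1}b^Da=4^{-(D+1)}Y\ge\Delta .
\]
No output is correct for both graphs. If we run a correct algorithm on both with the same coins, the two runs must therefore differ with probability at least $1/3$.

\smallskip\noindent\emph{The queries.}
Suppose that the algorithm makes at most $q\le g$ queries, and consider its run on $G_0$. Say that it \emph{opens} gadget $i$ when it reads $z_i$ in the list of the top, or makes a query at $z_i$.

While at most $b/2$ entries of an unopened top's list have been read, another read opens the gadget with probability at most $2/b$. At most $2q/b$ tops receive more than $b/2$ reads. A query at a pool label not seen before opens a gadget with probability at most $g/(n/2-q)\le2/b$. Hence the expected number of opened gadgets is at most $4q/b$.

The two runs differ only if the run on $G_0$ opens a gadget of $I$ or queries $z_0$. Given $G_0$ and the coins, $I$ is uniform and $z_0$ is uniform among at least $n/4$ labels. Therefore
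\[
\frac13\le\frac{4q}b\cdot\frac bg+\frac{4q}n\le\frac{5q}g .
\]
We conclude that $q\ge g/15=\Omega(nb/Y^2)=\Omega(n\mu/\Delta^{2+\eta})$.
\end{proof}

\section{Simulating Hamiltonians with No Sign Problem}\label{sec:stoq}

\subsection{Sampling from the Squared Entries of a Product}

Running a balanced sampler forward and then backward lets us estimate the norm of $b^TM$ and sample from its squared entries.

\begin{proposition}\label{prop:square}
Suppose we have sampling access to a unit vector $b$ and a sampler for $M$ of distortion at most $\Lambda$. Let $y=M^Tb$.
\begin{enumerate}
\item Two calls produce a pair $(V,Y)$ with $\E[Y\,\II[V=v]]=y_v^2$ for all $v$, $\E Y=\|y\|^2$ and $\E Y^2\le\Lambda^2$.
\item If $b\ge0$ and $y\ne0$, then $N$ such pairs produce a sample whose law is within total variation distance $\Lambda/(\|y\|^2\sqrt N)$ of $(y_v^2/\|y\|^2)_v$.
\end{enumerate}
\end{proposition}

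\begin{proof}
Draw $(V,X)$ as in Proposition~\ref{prop:est}, and call the sampler at column $V$. If it reports row $u'$ and ratio $W'$, let $X'=W'b_{u'}$. If either call returns $\bot$, let $X'=0$. Put $Y=XX'$.

Given $V=v$, the variables $X$ and $X'$ are independent and $\E[X'\mid V=v]=y_v$. Summing over the links $\gamma$ at column $v$, with $u$ denoting the row of $\gamma$,
\[
\E[X'^2\mid V=v]=\sum_\gamma w(\gamma)W_v(\gamma)b_u^2\le\Lambda\sum_\gamma q_u(\gamma)b_u^2=\Lambda\,\PP[V=v].
\]
Part 1 now follows from Proposition~\ref{prop:est}.

For part 2, note that $Y\ge0$. Output $V_i$ with probability proportional to $Y_i$, or an arbitrary index if all $Y_i$ vanish. For a set $E$ of columns let $S_E=\sum_iY_i\II[V_i\in E]/(N\|y\|^2)$, and let $S$ be this quantity for the set of all columns. Then $\E S_E$ is the desired probability of $E$. Given the pairs, the probability of an output in $E$ differs from $S_E$ by at most $|S-1|$. Finally, $\E|S-1|\le\Lambda/(\|y\|^2\sqrt N)$ by part 1.
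\end{proof}

\subsection{Ground Energies and Adiabatic Paths}

In this subsection $n=2^m$. A \emph{sparse stoquastic Hamiltonian} is a real symmetric $n\times n$ matrix $H$ with $\|H\|\le1$, nonpositive off-diagonal entries, and $\mathrm{poly}(m)$ nonzeros per row. An oracle lists the nonzeros of any row. Polynomial bounds on norms and Lipschitz constants reduce to the unit bounds used here by rescaling.

\begin{theorem}[Subexponential Simulation]\label{thm:stoq}
Let $\chi,g,\varepsilon\in(0,1)$ be given and at least $1/\mathrm{poly}(m)$. A classical randomized algorithm can perform each of the following tasks in time $2^{O(\sqrt m\log^{3/2}m)}$.
\begin{enumerate}
\item Given a sparse stoquastic $H$, and sampling access to a unit vector whose projection on the ground space has norm at least $\chi$, estimate the smallest eigenvalue of $H$ to within $\varepsilon$, with probability at least $2/3$.
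\item Let $H(t)$, $0\le t\le1$, be sparse stoquastic, with $\|H(t)-H(t')\|\le|t-t'|$ and a gap of at least $g$ between the two smallest eigenvalues. Given sampling access to the nonnegative ground state of $H(0)$, sample from the squared entries of the unit ground state of $H(1)$, to within total variation distance $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $P=(2I-H)/3$ is nonnegative and sparse. Its spectrum lies in $[1/3,1]$, and its top eigenspace is the ground space of $H$.

We will use Theorem~\ref{thm:main} and Proposition~\ref{prop:square} only $\mathrm{poly}(m)$ times. Each use involves $\mathrm{poly}(m)$ sparse factors and has failure probability $2^{-m}$. Thus $R=\mathrm{poly}(m)$, $L=O(m)$ and $s=O(\sqrt{m\log m})$, and one access to a factor takes time $\mathrm{poly}(m)$. By Lemma~\ref{lem:median}, for any such product $M$ we can estimate $\|M^Tb\|^2$ to within $1/\mathrm{poly}(m)$ in the stated time.

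\smallskip\noindent\emph{Searching for the top eigenvalue.}
Let $y=M^Tb$ for such a product and a unit vector $b$, so $\|y\|\le1$. Suppose that the projection of $y$ on the top eigenspace of $P$ has norm at least $\chi$. Let $\lambda=\|P\|$, and let $\ell\le\mathrm{poly}(m)$ be a positive integer. We show how to find $\nu$ with
\begin{equation}\label{eq:search}
\lambda\le\nu\le\lambda\,(5/\chi)^{1/\ell}.
\end{equation}
For any $\nu\ge\lambda$, the factor $P/\nu$ has norm at most one, and
\[
\chi^2(\lambda/\nu)^{2\ell}\le\|(P/\nu)^\ell y\|^2\le(\lambda/\nu)^{2\ell}.
\]
Start from $\nu=1$, and estimate the middle quantity to within $\chi^2/100$. If the estimate is at most $\chi^2/20$, then $(\lambda/\nu)^{2\ell}\le0.06<e^{-2}$. In that case we replace $\nu$ by $\nu e^{-1/\ell}$, which is still at least $\lambda$, and repeat. Otherwise $(\lambda/\nu)^{2\ell}\ge\chi^2/25$, which is \eqref{eq:search}. Since $\lambda\ge1/3$, there are $O(\ell)$ steps.

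Part 1 follows by taking $y$ to be the given vector and $\ell=O(\varepsilon^{-1}\ln(5/\chi))$, and returning $2-3\nu$.

\smallskip\noindent\emph{Following the path.}
Let $J=\lceil100/g^2\rceil$, and let $P_j$ correspond to $H_j=H(j/J)$. Let $\lambda_j=\|P_j\|$. By the Perron--Frobenius theorem, $P_j$ has a nonnegative unit top eigenvector $\psi_j$.

If $E_j$ is the ground energy of $H_j$, then
\[
\|(H_j-E_jI)\psi_{j-1}\|\le\|H_j-H_{j-1}\|+|E_j-E_{j-1}|\le2/J.
\]
So the component of $\psi_{j-1}$ orthogonal to $\psi_j$ has norm at most $2/(gJ)$. The inner product of these two vectors lies in $[0,1]$, so it is at least $1-4/(gJ)^2$. Hence
\[
\omega_j:=\prod_{i\le j}\langle\psi_{i-1},\psi_i\rangle\ge1-\frac4{g^2J}\ge0.96 .
\]
Put $k=\lceil(3/g)\ln(100J/\varepsilon)\rceil$. The gap gives $\|(P_j/\lambda_j)^k-\psi_j\psi_j^T\|\le\varepsilon/(100J)$. Therefore the vector $z_j=(P_j/\lambda_j)^k\cdots(P_1/\lambda_1)^k\psi_0$ satisfies
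\[
\|z_j-\omega_j\psi_j\|\le\varepsilon/100 .
\]

We find $\nu_1,\dots,\nu_J$ in turn, each satisfying \eqref{eq:search} for $\lambda_j$ with $\chi=1/2$ and $\ell=30Jk$. Write $y_j=(P_j/\nu_j)^k\cdots(P_1/\nu_1)^k\psi_0$. Once $\nu_1,\dots,\nu_{j-1}$ are known, $y_{j-1}$ equals $z_{j-1}$ times a scalar in $[10^{-1/30},1]\subset[0.9,1]$. Thus $\langle y_{j-1},\psi_j\rangle\ge0.9(\omega_j-0.01)\ge1/2$, and the search applied to $y_{j-1}$ yields $\nu_j$.

At the end, $\|y_J\|^2\ge1/2$ and $y_J/\|y_J\|$ is within $\varepsilon/40$ of $\psi_J$. The distributions given by the squared entries of these two unit vectors are then within $\varepsilon/40$ in total variation. Apply part 2 of Proposition~\ref{prop:square} with $N=\lceil64e^{4s}/\varepsilon^2\rceil$, and stop it at $4/\varepsilon$ times its expected time bound. The sampling and the stopping each add at most $\varepsilon/4$ to the error. All other failures together have probability at most $\mathrm{poly}(m)2^{-m}$, which is below $\varepsilon/4$ for large $m$.
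\end{proof}

\appendix
\section{Probabilistic Tools}

\begin{lemma}[Median of Means with a Time Limit]\label{lem:median}
Suppose that independent copies of a real random variable $X$ can be generated in expected time at most a known $C\ge1$. For any batch size $t$ and any $\delta\in(0,1/2)$, one can compute a number that is within $4\sqrt{\mathrm{Var}(X)/t}$ of $\E X$ with probability at least $1-\delta$. The time is $O(Ct\log(1/\delta))$ on every run, even if the assumption on $C$ fails.

For a sparse random vector in $\mathbb R^n$, the same samples give this guarantee for each coordinate, with an extra factor $O(\log n)$ in time.
\end{lemma}

\begin{proof}
A batch averages $t$ copies, and returns $0$ if its time exceeds $16Ct$. By the inequalities of Markov and Chebyshev, it fails to have the stated accuracy with probability at most $1/16+1/16$. By Hoeffding's inequality, the median of $O(\log(1/\delta))$ batches fails with probability at most $\delta$. For vectors, take medians coordinate by coordinate. A coordinate that never appears has median $0$.
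\end{proof}

\begin{lemma}[Huber \cite{Huber}]\label{lem:huber}
Let $T>1$ be known. Given independent flips of a coin whose unknown bias $p$ satisfies $Tp\le1/2$, one can generate a flip of bias exactly $Tp$, using $O(T)$ flips and $O(T)$ other operations in expectation.
\end{lemma}

\end{document}
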